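# The Equivalence Problem for Plate Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two plate models may have different hidden variables and yet agree on every inference, whatever the domains. We ask whether such agreement can be decided. For classic plate models, with any number of plates, it can: the problem is polynomially equivalent to isomorphism of graphs given by circuits, and hence belongs to EXP. It is PSPACE-complete when the plates are nested. For models with existential aggregation, the problem is decidable with two plates and undecidable with three.

## 1 Introduction

Many statistical models repeat a small pattern of dependencies over students, documents or patients. Plates let the modeller draw the pattern once and say over which populations it is repeated [7, 15]. A plate model therefore stands for infinitely many Bayesian networks, one for each choice of domains.

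Cozman and Mauá [9, 10] determined the cost of inference in these models. In "classic" models, where no edge leaves a plate, inference is no harder than in Bayesian networks, however the plates are arranged. In "enhanced" models, where edges may leave plates through existential quantifiers, inference is equivalent to counting in exponential time.

In this paper we ask when two plate models say the same thing. Hidden variables can be split, summed out, recoded, or moved to another plate, and one would like to check that the observable behavior has not changed. For given domains this is a finite computation. But a plate model is meant to be reused, so the comparison should cover all domains at once. To our knowledge this problem has not been studied.

The closest results come from two directions. Lovász [23] showed that weighted graphs with the same homomorphism numbers are isomorphic once twin vertices are merged, and Cai and Govorov [8] extended this to arbitrary weights. A classic model with two plates and one observed matrix is essentially a bipartite instance of that setting. In higher dimension, Hoover and Kallenberg characterized the functions that represent the same exchangeable array [21, Chap. 7]; see also Elek and Szegedy [13]. Their criteria quantify over measure-preserving maps of a continuum, and do not provide an algorithm. Decision problems of a similar form have been studied for homomorphism counts [3] and for programs over finite fields [2].

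We define the problem in Section 2. In Section 3 we prove a finite form of the Hoover–Kallenberg criterion: two classic models are equivalent exactly when their finite sources of randomness differ by a system of permutations. This identifies the problem with graph isomorphism, for any number of plates. It also gives PSPACE-completeness for nested plates, although nesting has no effect on the complexity of inference. In Section 4 we turn to enhanced models. We prove decidability for two plates, using the finiteness theorem for unit equations, and for any number of nested plates. With three crossing plates the problem is undecidable.

## 2 Plates and equivalence

We use the models of Cozman and Mauá [9]. Write $[n]=\{1,\dots,n\}$. There are $k$ plates, and plate $i$ has one logical variable, with domain $[n_i]$ for some $n_i\ge1$. For $S\subseteq[k]$, let $[\mathbf n]^S=\prod_{i\in S}[n_i]$. The restriction of a tuple $a$ to the coordinates in $T$ is denoted $a|T$.

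A model is based on a directed acyclic graph. Each node $X$ has a finite range, listed explicitly, and a *scope* $s(X)\subseteq[k]$, the set of plates that contain it. The node stands for the random variables $X(a)$ with $a\in[\mathbf n]^{s(X)}$, its *groundings*.

In a *classic* model, $s(Y)\subseteq s(X)$ for every parent $Y$ of $X$. The parents of $X(a)$ are the variables $Y(a|s(Y))$, and all groundings of $X$ share one table of rational conditional probabilities.

An *enhanced* model may also have *aggregation nodes*. Such a node $X$ is binary and has a single binary parent $Y$, with $s(X)\subseteq s(Y)$. We set $X(a)=1$ exactly when $Y(b)=1$ for some $b$ extending $a$. With deterministic tables for the connectives, these nodes express arbitrary quantified formulas. There is no equality predicate, and the logical variables of a node cannot be renamed.

We compare two models $M$ and $M'$ with the same plates and a common set of *visible* nodes, each with the same scope and range in both. All other nodes are *hidden*. The models are *equivalent* if, for every $\mathbf n$, they give the same joint distribution to the visible groundings. That is, they agree on $\mathbb P(\mathbf Q\mid\mathbf E)$ for all domains and all visible queries and evidence. We say that the plates are *nested* if every scope in either model is of the form $[j]$, with $0\le j\le k$.

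As an example, let $A(x)$, $B(y)$ and $C(x,y)$ be hidden fair bits, and consider three definitions of a visible node:

$$X=C,\qquad X=A\oplus B\oplus C,\qquad X=A\oplus B.$$

The first two models are equivalent. The third agrees with them when either domain has one element, but not on $2\times2$ domains.

## 3 The equivalence of "classic" plate models

We first separate the randomness of a model from its logic. Fix an integer $N_S\ge1$ for each $S\subseteq[k]$, and let $\mathcal U=\prod_S[N_S]$. For any family $u$ indexed by the subsets of $[k]$, write $u_{\le S}=(u_T)_{T\subseteq S}$ and $u_{<S}=(u_T)_{T\subsetneq S}$.

A *noise form* of a model gives, for each visible node $X$, a function $f_X$ on $\mathcal U$ that depends only on $u_{\le s(X)}$. We require that, for all domains, the visible groundings be jointly distributed as

$$X(a)=f_X\big((U_T(a|T))_{T\subseteq s(X)}\big),$$

where the variables $U_T(b)$ are independent and uniform on $[N_T]$.

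Any two classic models have noise forms with the same numbers $N_S$. Let $D$ be a common denominator of all their probabilities. Let $m_S$ be the largest number of nodes of scope $S$ in either model, and put $N_S=D^{m_S}$. Give each node of scope $S$ its own base-$D$ digit of $u_S$. For each configuration of its parents, divide the $D$ values of this digit in the proportions prescribed by the table. We call these forms *standard*. After dropping coordinates with $N_S=1$, elements of $\mathcal U$ have polynomial length, and each $f_X$ is computable in polynomial time.

A *relabelling* is a map $\pi:\mathcal U\to\mathcal U$ such that, for every $S$:

- $\pi(u)_S$ depends only on $u_{\le S}$;
- for each fixed $u_{<S}$, the map $u_S\mapsto\pi(u)_S$ is a permutation of $[N_S]$.

In the example above, the first two models are related by the relabelling that fixes $A$ and $B$ and replaces $C$ with $A\oplus B\oplus C$. Every equivalence arises in this way:

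**Theorem 1.** *Two classic models with noise forms $f$ and $f'$ on the same space $\mathcal U$ are equivalent if and only if some relabelling $\pi$ satisfies*

$$f_X(u)=f'_X(\pi(u))\quad\text{for all }u\in\mathcal U\text{ and all visible }X.\tag{1}$$

*Proof.* Suppose $\pi$ exists, and fix the domains. Define $U'_S(a)$ by applying the $S$-coordinate of $\pi$ to $(U_T(a|T))_{T\subseteq S}$. The map $U\mapsto U'$ is invertible, by induction on $|S|$, so $U'$ is uniformly distributed. By (1), the form $f'$ produces from $U'$ the same visible values that $f$ produces from $U$. Hence the models are equivalent.

For the converse we couple the two sources of noise, and then round the coupling to a relabelling.

*Step 1: a common source.* Let every domain be the set of positive integers. The noise forms define infinite visible arrays. These have the same finite marginals, and therefore the same law. Draw a visible array from this law. Then draw the noise arrays $U$ and $U'$ independently from their conditional laws given the visible array. In each model the joint law of noise and visible values is invariant under permuting each domain separately, so the law of $(U,U')$ is invariant too.

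We use the Aldous–Hoover theorem [21, Chap. 7]. It states that a finite-valued array $W(a_1,\dots,a_k)$ with this invariance has the same law as $G((\xi_S(a|S))_{S\subseteq[k]})$, for some measurable $G$ and independent variables $\xi_S(b)$ uniform on $[0,1]$. Apply it to

$$W(a)=\big(U_S(a|S),\,U'_S(a|S)\big)_{S\subseteq[k]}.$$

If $a$ and $b$ agree exactly on $S$, the $S$-components of $W(a)$ and $W(b)$ are equal. In the representation they are also independent and identically distributed given $(\xi_T(a|T))_{T\subseteq S}$. So the $S$-component of $G$ is almost surely a function of these variables alone. (Jung et al. [20] give representations of this kind in greater generality.)

We obtain measurable maps $g,g'$ from families $\xi=(\xi_S)_{S\subseteq[k]}$ to $\mathcal U$, where $g_S$ and $g'_S$ depend only on $\xi_{\le S}$, such that:

1. for each $S$, the variables $g_S((\xi_T(a|T))_{T\subseteq S})$, as $a$ ranges over tuples indexed by $S$, are independent and uniform on $[N_S]$, and likewise for $g'_S$;
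2. for almost every $\xi$,

$$f_X(g(\xi))=f'_X(g'(\xi))\quad\text{for all visible }X.\tag{2}$$

*Step 2: uniformity in the last argument.* We claim that for almost every $\xi_{<S}$, the map $\xi_S\mapsto g_S(\xi_{<S},\xi_S)$ takes each value on a set of measure $1/N_S$. For $S=\emptyset$ this is property 1. Otherwise we use the iterated Cauchy–Schwarz argument of Gowers [17].

Fix $c\in[N_S]$ and let $\varphi=\mathbf 1[g_S=c]-1/N_S$. For each $i\in S$, let $h_i$ be any measurable $\{0,1\}$-valued function of $\xi_{\le S\setminus\{i\}}$. Write $\varphi(a)$ and $h_i(a)$ for these functions evaluated at $(\xi_T(a|T))_{T\subseteq S}$. For $J\subseteq S$, let $C_J$ consist of the $a\in\{1,2\}^S$ that equal $1$ outside $J$, and put

$$\beta_J=\mathbb E\prod_{a\in C_J}\Big(\varphi(a)\prod_{i\in S\setminus J}h_i(a)\Big).$$

Take $i\in S\setminus J$, and let $\mathcal F$ be generated by all $\xi_T(b)$ with $i\notin T$. The factors $h_i(a)$ are $\mathcal F$-measurable and bounded by $1$. Let $Y$ be the product of the remaining factors, and let $\tilde Y$ be the same product with $a_i=2$. Given $\mathcal F$, these two products are independent and identically distributed. Hence

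$$\beta_J^2\le\mathbb E\big[\mathbb E(Y\mid\mathcal F)^2\big]=\mathbb E[Y\tilde Y]=\beta_{J\cup\{i\}}.$$

Property 1 gives $\beta_S=0$, and so $\beta_\emptyset=\mathbb E[\varphi\prod_i h_i]=0$. The products $\prod_i h_i$ are the indicators of a family of events that is closed under intersection and generates the $\sigma$-algebra of $\xi_{<S}$. Therefore $\mathbb E(\varphi\mid\xi_{<S})=0$, proving the claim.

The same holds for $g'$. By changing $g$ and $g'$ on null sets, which preserves (2), we may assume that the claim holds for *every* $\xi_{<S}$.

*Step 3: rounding.* List the subsets of $[k]$ as $S_1,\dots,S_r$, in order of nondecreasing size. Call a tuple $(\xi_{S_1},\dots,\xi_{S_j})$ *good* if almost all of its completions satisfy (2). For $j=r$ this means that the tuple itself satisfies (2). The empty tuple is good. By Fubini's theorem, almost every extension of a good tuple by one coordinate is good.

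Following this order, we choose numbers $\xi_S[u]\in[0,1]$ for $u\in\mathcal U$, with $\xi_S[u]$ depending only on $u_{\le S}$. We maintain that, for each $u$, the tuple chosen so far is good.

Suppose we have reached $S$. Fix a value of $u_{<S}$; it determines $\xi_{<S}[u]$. For $c,c'\in[N_S]$ let

$$L_{cc'}=\{t\in[0,1]:\ g_S(\xi_{<S}[u],t)=c,\ \ g'_S(\xi_{<S}[u],t)=c'\}.$$

By Step 2, the matrix of measures of these sets has all row and column sums equal to $1/N_S$. By the Birkhoff–von Neumann theorem, there is a permutation $\rho$ such that every $L_{c,\rho(c)}$ has positive measure.

Only finitely many elements of $\mathcal U$ have the given $u_{<S}$ and have $u_S=c$. So some single $t\in L_{c,\rho(c)}$ extends all of their good tuples to good tuples. Set $\xi_S[u]=t$ for all of them. Do this for every $c$ and every value of $u_{<S}$.

At the end, $g(\xi[u])=u$ and $\xi[u]$ satisfies (2), for every $u$. Define $\pi(u)=g'(\xi[u])$. Then (1) holds. Moreover, $\pi(u)_S=\rho(u_S)$, where $\rho$ is the permutation chosen for $S$ and $u_{<S}$. Thus $\pi$ is a relabelling. □

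Theorem 1 already shows decidability, since there are finitely many relabellings. To locate the complexity we need one more problem. In *succinct graph isomorphism*, the input consists of two Boolean circuits, each computing the adjacency relation of a graph on $\{0,1\}^r$, and one asks whether the graphs are isomorphic. This problem is PSPACE-hard [11]. Babai's algorithm [1] tests isomorphism of $n$-vertex graphs in time $\exp((\log n)^{O(1)})$, so the succinct problem belongs to EXP.

**Theorem 2.** *Equivalence of classic plate models and succinct graph isomorphism reduce to each other by polynomial-time many-one reductions. In particular, equivalence is in EXP. Hardness holds with two plates and one binary visible node.*

*Proof.* Put the models in standard noise form, and let $\mathcal S$ be the set of scopes that occur in either model. Associate a marked graph with each model. Its vertices, called *cells*, are the pairs $(S,u_{\le S})$ with $S\in\mathcal S$. Join $(S,u_{\le S})$ to its restriction $(T,u_{\le T})$ for every $T\subsetneq S$ in $\mathcal S$. There are polynomially many marks:

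- one carried by all cells;
- one for each $S\in\mathcal S$, carried by the cells of scope $S$;
- one for each visible $X$ and each value $v$, carried by the cells of scope $s(X)$ on which $f_X=v$ (for the second model, $f'_X=v$).

A relabelling satisfying (1) induces an isomorphism that preserves marks. Conversely, let $\theta$ be such an isomorphism. It preserves scopes. A cell of scope $S$ has exactly one neighbor of each smaller scope in $\mathcal S$, so $\theta$ commutes with restriction. Hence $\theta(S,u_{\le S})=(S,\pi(u)_{\le S})$ for a map $\pi$ whose $S$-coordinate depends only on $u_{\le S}$. Injectivity of $\theta$ makes $\pi$ a relabelling, and the marks give (1).

To remove the marks, let $B$ exceed the total number of cells and marks. Replace the $j$th mark by a vertex adjacent to the cells that carry it and to $jB$ new leaves. This vertex has degree in $[jB,(j+1)B)$, while cells have degree in $[2,B)$. So every isomorphism respects the marks. Finally, pad both graphs with equally many isolated vertices. Vertices have names of polynomial length and adjacency is decidable in polynomial time, which yields the circuits.

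For the other reduction, take a graph on $V=\{0,1\}^r$. Let $A(x)$ be uniform on $V$ and $B(y)$ be uniform on $V^2$. Let the visible node $X(x,y)$ equal $1$ exactly when $B(y)$ is an edge and $A(x)$ is one of its ends. We write $A$ and $B$ as tuples of fair bits, and the gates of the circuit as deterministic nodes in both plates. This is a classic model of polynomial size.

It has a noise form with $N_{\{1\}}=|V|$, $N_{\{2\}}=|V|^2$ and $N_\emptyset=N_{\{1,2\}}=1$. Here $f_X$ is a matrix, and a relabelling permutes its rows and columns. The nonzero columns are the indicator vectors of the edges, each occurring twice. By Theorem 1, two such models are equivalent exactly when their graphs are isomorphic. □

Thus any equivalence question about classic models can be translated into one about two plates. The circuits are needed only because a model with many nodes has exponentially many joint states:

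**Theorem 3.** *Fix the graphs and scopes of two classic models. Let the ranges and tables be the input, with probabilities written over a common denominator given in unary. Then equivalence reduces in polynomial time to graph isomorphism. For $A(x)\to X(x,y)\leftarrow B(y)$, with only $X$ visible, it is complete for graph isomorphism.*

*Proof.* Now $|\mathcal U|$ is a fixed power of $D$, so the first reduction in Theorem 2 produces graphs of polynomial size. For hardness, apply the second reduction to explicit graphs on a common vertex set $V$, keeping $A$ and $B$ as single nodes and taking $D=|V|^2$. □

For nested plates we obtain an exact complexity class:

**Theorem 4.** *Equivalence of classic models with nested plates is PSPACE-complete.*

*Proof.* Write $u=(u_0,\dots,u_k)$, where $u_j$ is the noise of scope $[j]$. The prefixes of these tuples form a rooted tree, and the relabellings are its automorphisms. Label each leaf $u$ with $(f_X(u))_X$. By Theorem 1, we must test isomorphism of two labelled trees of depth $k+1$.

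Two internal vertices of equal depth have equally many children. Their subtrees are isomorphic exactly when, for every child $c$ of the first, both have the same number of children whose subtrees are isomorphic to that of $c$. This recursion has depth $k+1$ and uses counters of polynomial length, so it runs in polynomial space.

For hardness we adapt the conjunction and disjunction gadgets for tree isomorphism [18]. Take a quantified Boolean formula $Q_1z_1\cdots Q_qz_q\,\psi$, and use $2q$ plates. For each $j$, introduce a hidden fair bit $R_j$ of scope $[2j-1]$, a visible fair bit $Z_j$ of scope $[2j]$, and a hidden node of scope $[2j]$:

$$B_j=\begin{cases}B_{j-1}&\text{if }Q_j=\forall,\\ R_j\oplus(Z_j\wedge B_{j-1})&\text{if }Q_j=\exists.\end{cases}$$

Add a visible node equal to $B_q\wedge\neg\psi(Z_1,\dots,Z_q)$, computed through hidden gates. The two models differ only in the constant $B_0$, which is $0$ in $M$ and $1$ in $M'$.

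Use the bits $R_j,Z_j$ as noise. The subtree below $(r_1,z_1,\dots,r_j,z_j)$ depends only on $z=(z_1,\dots,z_j)$ and on the value $b$ of $B_j$. Call it $T(z,b)$. We claim that $T(z,0)\cong T(z,1)$ exactly when the remaining quantified formula is true at $z$. For $j=q$, this follows from the leaf labels.

For $j<q$, let $\alpha_b$ and $\gamma_b$ be the isomorphism types of $T(z0,b)$ and $T(z1,b)$. Since $Z_{j+1}$ is visible, no $\alpha_b$ equals any $\gamma_{b'}$. So the type of $T(z,b)$ is a multiset of two ordered pairs, one for each value of $R_{j+1}$.

- If $Q_{j+1}=\forall$, the multiset is $\{(\alpha_b,\gamma_b),(\alpha_b,\gamma_b)\}$. It is independent of $b$ exactly when $\alpha_0=\alpha_1$ and $\gamma_0=\gamma_1$.
- If $Q_{j+1}=\exists$, it is $\{(\alpha_0,\gamma_b),(\alpha_1,\gamma_{1-b})\}$. It is independent of $b$ exactly when $\alpha_0=\alpha_1$ or $\gamma_0=\gamma_1$.

The claim follows by downward induction, and the case $j=0$ proves hardness. □

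## 4 Enhanced plate models

With aggregation, the probability of a fixed event can change as the domains grow. The groundings are no longer marginals of one infinite array, so the method of Section 3 does not apply. We work instead with

$$\Delta(\mathbf n)=\sum_o\big(\mathbb P_M(o)-\mathbb P_{M'}(o)\big)^2,$$

where $o$ ranges over assignments to the visible groundings. The models are equivalent exactly when $\Delta$ vanishes identically. We first remove aggregation by means of negative weights, as in the Skolemization of Van den Broeck et al. [25].

**Lemma 1.** *Let $\mathcal S$ be a family of subsets of $[k]$ containing $\emptyset$ and all scopes of both models. One can compute finite sets $A_S$ and rational-valued functions $\phi_S$, for $S\in\mathcal S$, such that for all $\mathbf n$,*

$$\Delta(\mathbf n)=\sum_z\ \prod_{S\in\mathcal S}\ \prod_{a\in[\mathbf n]^S}\phi_S\big((z_T(a|T))_{T\in\mathcal S,\ T\subseteq S}\big),$$

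*where $z$ ranges over all families of arrays $z_S:[\mathbf n]^S\to A_S$.*

*Proof.* Consider $\sum_o\mathbb P_M(o)\mathbb P_{M'}(o)$. It is the sum of the product of all grounded conditional probabilities of both models, with visible variables identified and hidden variables kept separate. The factor of an aggregation node $X$ with parent $Y$ can be written as

$$\mathbf 1\Big[X(a)=\bigvee_b Y(b)\Big]=\sum_{Z(a)\in\{0,1\}}\kappa\big(X(a),Z(a)\big)\prod_b\mathbf 1[Y(b)\le Z(a)],$$

where $b$ ranges over the extensions of $a$, and

$$\kappa(0,0)=\kappa(1,1)=1,\qquad\kappa(0,1)=0,\qquad\kappa(1,0)=-1.$$

Treat $Z$ as a new node of scope $s(X)$. Every factor is now indexed by a tuple, and involves only variables indexed by restrictions of that tuple. Grouping variables and factors by scope gives the required form.

The same applies to $\sum_o\mathbb P_M(o)^2$ and $\sum_o\mathbb P_{M'}(o)^2$. To combine the three expressions, take disjoint unions of their sets $A_S$. Let $\phi_S$ vanish unless all its arguments come from the same expression, and put the coefficients $1,-2,1$ into $\phi_\emptyset$. □

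Our main result in this section needs three known tools. Here $\mathbb N$ includes $0$, and $0^0=1$.

*Semilinear sets.* A set $\{b+\sum_j t_jq_j:t\in\mathbb N^e\}$, with $b,q_j\in\mathbb N^d$, is *linear*. It is *simple* if the $q_j$ are linearly independent. Finite unions of linear sets are *semilinear*. They are exactly the sets definable in Presburger arithmetic, a decidable theory, and the translation is effective [16]. Every semilinear set is a finite disjoint union of simple sets [12].

*Unit equations.* Let $\Gamma\subseteq\mathbb Q^*$ be generated by $-1$ and finitely many primes. For each $s$, only finitely many tuples in $\Gamma^s$, up to a common factor, have sum zero and no vanishing nonempty proper subsum [14].

*Binomial sums.* These are the sequences built from the Kronecker delta, powers $C^n$ with $C\in\mathbb Q^*$, and binomial coefficients, using rational linear combinations, products, integer affine substitutions, and sums with affine bounds. It is decidable whether a given binomial sum $\sigma_m$ vanishes for all $m\ge0$ [6].

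Call $E(\ell)=\sum_{i=1}^r c_i\prod_{b=1}^d\rho_{ib}^{\ell_b}$, with rational $c_i$ and $\rho_{ib}$, an *exponential sum*. The first part of the next lemma is a standard consequence of the theorem on unit equations (compare Laurent [22]).

**Lemma 2.** *The zeros of an exponential sum in $\mathbb N^d$ form a semilinear set. It is decidable whether a given exponential sum vanishes on a given semilinear set.*

*Proof.* The nonzero values of the terms $y_1(\ell),\dots,y_r(\ell)$ lie in a fixed group $\Gamma$ as above. If $E(\ell)=0$, the nonzero terms split into minimal blocks with sum zero. Each block is proportional to one of finitely many tuples with sum zero. So $E(\ell)=0$ exactly when $\ell$ fits one of finitely many patterns, where a pattern specifies the zero terms, the blocks, and the ratios within each block.

Each pattern is Presburger-definable. The term $y_i(\ell)$ is zero exactly when $c_i=0$, or $\ell_b>0$ for some $b$ with $\rho_{ib}=0$. For nonzero terms, an equation $y_i(\ell)=\gamma y_j(\ell)$ amounts to linear equations for the exponents of finitely many primes, and a parity condition for the sign.

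For the second part, substitute the parametrization of a linear set into $E$. The result is an exponential sum in $t\in\mathbb N^e$ with $r$ terms. In each coordinate it satisfies a monic linear recurrence of order $r$. Hence it vanishes everywhere if it vanishes on $\{0,\dots,r-1\}^e$. □

The lemma does not let us compute the zero set, because the finiteness theorem is ineffective. We get around this by guessing enough zeros to explain all the cancellation in $\Delta$, and then verifying the guess.

**Theorem 5.** *Equivalence of enhanced plate models with two plates is decidable.*

*Proof.* Let the domain sizes be $n$ and $m$, and apply Lemma 1 with all four subsets of $\{1,2\}$. Each variable of scope $\{1,2\}$ occurs in a single factor and can be summed out. This leaves

$$\Delta(n,m)=\sum_h c_h\sum_{\alpha\in A^n}\sum_{\beta\in[d]^m}\ \prod_i w_h(\alpha_i)\prod_j v_h(\beta_j)\prod_{i,j}H_h(\alpha_i,\beta_j),$$

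where $h$ ranges over a finite set, $A$ is finite, and all weights are computable rationals.

Group the tuples $\beta$ by their vector $\ell\in\mathbb N^d$ of value counts. Let $I$ be the set of pairs $p=(h,\ell)$ with $\ell\ne0$, and write $|p|=\sum_b\ell_b$. Define

$$W(p)=c_h\binom{|p|}{\ell_1,\dots,\ell_d}\prod_b v_h(b)^{\ell_b},\qquad F(p)=\sum_{a\in A}w_h(a)\prod_b H_h(a,b)^{\ell_b}.$$

For fixed $\beta$ the sum over $\alpha$ factorizes, so

$$\Delta(n,m)=\sum_{|p|=m}W(p)\,F(p)^n.\tag{3}$$

Call a relation $R\subseteq I\times I$ semilinear if each section $R_{hh'}\subseteq\mathbb N^{2d}$ is semilinear. A *certificate* is a semilinear relation with the following properties:

- **(a)** $R$ is symmetric and transitive, and $pRq$ implies $|p|=|q|$.
- **(b)** If $pRq$ then $F(p)=F(q)$. If $pRp$ fails then $F(p)=0$.
- **(c)** For every $m\ge0$, the number $\sigma_m=\sum_{pRq,\ |p|=m}W(p)W(q)$ is zero.

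Under (a), $R$ is an equivalence relation on a subset of $I$, and

$$\sigma_m=\sum_K\Big(\sum_{p\in K}W(p)\Big)^2,$$

where $K$ ranges over the classes with $|p|=m$. So (c) says that every class has total weight zero.

*A certificate exists exactly when the models are equivalent.* Given a certificate, the terms of (3) outside the classes vanish by (b). Within a class $F$ is constant, and the terms cancel by (c). Thus $\Delta=0$.

Conversely, suppose $\Delta=0$, and let

$$R=\{(p,q):\ |p|=|q|,\ F(p)=F(q)\ne0\}.$$

For fixed $h$ and $h'$, both $F(p)$ and $F(p)-F(q)$ are exponential sums. So $R$ is semilinear by Lemma 2, and it clearly satisfies (a) and (b). For fixed $m$, (3) is a finite linear combination of sequences $(t^n)_{n\ge1}$ with distinct nonzero $t$. Its coefficients are the total weights of the classes. These sequences are linearly independent, which gives (c).

*Certificates can be recognized.* Present each $R_{hh'}$ as a finite list of simple sets. Disjointness of the sets in each list, inclusion in $I\times I$, and property (a) are Presburger statements. Property (b) asks that certain exponential sums vanish on computable semilinear sets, and is decidable by Lemma 2.

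For (c), consider one simple set in $R_{hh'}$, with its injective parametrization $t\mapsto(\ell(t),\ell'(t))$. The coordinates of a pair counted in $\sigma_m$ add up to $2m$, so its parameters are at most $2m$. The contribution of this set to $\sigma_m$ is therefore

$$\sum_{t_1=0}^{2m}\cdots\sum_{t_e=0}^{2m}\mathbf 1\Big[\sum_b\ell_b(t)=m\Big]\,W(h,\ell(t))\,W(h',\ell'(t)).$$

Each multinomial coefficient is a product of binomial coefficients with arguments affine in $t$. Each power has an affine exponent, and a power of zero is a Kronecker delta. Hence $\sigma_m$ is an explicit binomial sum, and (c) is decidable. (Bostan et al. [5] combine semilinear constraints with holonomic sequences in a similar way to decide inclusion of automata.)

*The algorithm.* Run two searches in parallel. One evaluates (3) at all pairs $(n,m)$, looking for a nonzero value. The other enumerates presentations of semilinear relations, looking for a certificate. Exactly one of them succeeds. □

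When the plates are nested, their number is no obstacle:

**Theorem 6.** *Equivalence of enhanced models with any number of nested plates is decidable.*

*Proof.* Let $\mathcal R_{k+1}=\mathbb Q$. Let $\mathcal R_j$ consist of the expressions $\sum_{i=1}^r c_iG_i^{\,n_j}$ with $c_i\in\mathbb Q$ and $G_i\in\mathcal R_{j+1}$. By downward induction, each $\mathcal R_j$ is effectively closed under rational linear combinations and products. Lemma 1, applied to the chain of scopes, gives

$$\Delta=\sum_{z_0}\phi_0\Big(\sum_{z_1}\phi_1\Big(\cdots\Big(\sum_{z_k}\phi_k\Big)^{n_k}\cdots\Big)^{n_2}\Big)^{n_1}\in\mathcal R_1.$$

For fixed $n_{j+1},\dots,n_k$, an expression in $\mathcal R_j$ with $r$ terms satisfies a monic linear recurrence of order $r$ in $n_j$. So it vanishes identically exactly when its $r$ specializations at $n_j=1,\dots,r$ do. These belong to $\mathcal R_{j+1}$, and we recurse. □

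Theorem 5 cannot be extended to three plates. To show this we must recover ordinary first-order logic, although the three domains are unrelated and logical variables cannot be renamed. We use a device from the theory of diagonal-free cylindric algebras [19, 24].

**Theorem 7.** *Equivalence of enhanced plate models with three plates is undecidable. This holds even if all nodes are fair bits or deterministic bits, and the only visible node lies outside all plates.*

*Proof.* Finite satisfiability is undecidable for sentences $\Psi=\forall x_1\exists x_2\forall x_3\,\psi$, where $\psi$ is quantifier-free, has only binary predicates, and does not use equality [4, Sec. 3.1].

Given $\Psi$, introduce a fair bit $E_{ij}=E_{ji}$ of scope $\{i,j\}$ for each unordered pair of plates. For each predicate $P$ and each ordered pair $i\ne j$, introduce a fair bit $P_{ij}$ of scope $\{i,j\}$. For every ordering $i,j,l$ of the plates, take the universal closures of the following axioms:

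$$\exists x_j\,E_{ij},\qquad E_{ij}\wedge E_{jl}\to E_{il},\tag{4}$$

$$E_{il}\to(P_{ij}\leftrightarrow P_{lj}),\qquad E_{jl}\to(P_{ij}\leftrightarrow P_{il}).\tag{5}$$

Translate $\Psi$ by replacing $P(x_i,x_j)$ with $P_{ij}$ when $i\ne j$, and $P(x_i,x_i)$ with $\exists x_j(E_{ij}\wedge P_{ij})$ for some $j\ne i$. In $M$, let the visible node $Q$ be the conjunction of the axioms and the translation. In $M'$, let $Q$ be constantly $0$. Every assignment to the fair bits has positive probability. So the models are inequivalent exactly when some assignment, for some domains, makes $Q$ true in $M$.

If $\Psi$ has a model on $[n]$, use $[n]$ for all three domains. Interpret each $E_{ij}$ as equality and each $P_{ij}$ as $P(x_i,x_j)$. Then $Q$ is true.

Conversely, suppose $Q$ is true, and view the $E_{ij}$ as a tripartite graph. By (4), every vertex has neighbors in both other parts, and adjacent vertices have the same neighbors in the third part. Two vertices of one part with a common neighbor therefore have common neighbors in both other parts, and hence have identical neighborhoods. Two vertices of different parts with a common neighbor are adjacent. It follows that no shortest path has length three, and that each component is a complete tripartite graph meeting all three parts.

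By (5), the value of $P_{ij}$ depends only on the components of its two arguments. So $P_{ij}$ induces a binary relation on the set of components. Again by (5), this relation is unchanged along the sequence of index pairs $12,32,31,21,23,13$. Thus each $P$ defines one relation on the finite set of components. Every translated atom has its intended truth value in this structure. Each domain meets every component, so the quantifiers also have their intended meaning. Hence $\Psi$ has a finite model. □

## 5 Conclusion

Comparing two plate models involves infinitely many Bayesian networks, but it can often be done by a finite computation. For classic models, every equivalence is a relabelling of finite noise. The problem is then a form of graph isomorphism, and two crossing plates are as hard as any number. For enhanced models, equivalence is decidable with two plates or with nested plates, and undecidable with three crossing plates.

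Several questions remain. The proof of Theorem 5 gives no explicit bound on the running time, nor on the smallest domains that separate two inequivalent models. It also depends on varying the two domain sizes independently, so it does not settle the corresponding question for two-variable models over a single domain. Finally, it would be useful to classify the arrangements of three or more plates for which enhanced equivalence remains decidable.
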